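# Preset positive preconditioners and a bounded number of stages cannot accelerate the Krasnosel'skiĭ-Mann method for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Krasnosel'skiĭ-Mann type methods that evaluate a cocoercive operator at most $s$ times per iteration and keep only the new iterate. Their coefficients are fixed in advance. They may be arbitrary nonnegative numbers or positive linear operators, may change at every evaluation, and need not be uniformly bounded. We prove that, in an infinite-dimensional Hilbert space, the worst-case residual of the $n$th iterate is at least $c_s/\sqrt n$ times the initial distance to the solution set, where $c_s>0$ depends only on $s$. This order is sharp. The obstruction is nonlinear, since a two-stage method of the same class has rate $1/n$ on all affine problems. The proof treats a convergence guarantee as an electrical network and shows that long steps must be rare.

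**Keywords:** Krasnosel'skiĭ-Mann method; nonexpansive mapping; monotone inclusion problem; preconditioning; lower complexity bound

**Mathematics Subject Classification:** 47H05, 47H09, 65K05, 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a maximally monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a cocoercive operator $B:\mathcal H\to\mathcal H$, the monotone inclusion problem asks for $x\in\mathcal H$ with

$$0\in Ax+Bx. \tag{1.1}$$

Forward-backward splitting [1] with a preconditioner $M$ [2] turns (1.1) into a fixed point problem for $T=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B)$. For nonexpansive $T$, the Krasnosel'skiĭ-Mann method

$$(\mathbf{KM})\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)Tx_k$$

with a constant parameter in $(0,1)$ has residual $O(1/\sqrt n)$ after $n$ iterations [3].

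Boţ, Csetnek and Meier [4] obtained strong convergence by inserting Tikhonov factors $\delta_k$. To speed up their method, Artsawang [5] combined it with a preconditioner and a second evaluation of $T$:

$$(\mathbf{A23})\qquad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big).$$

Inner evaluations of this kind also define the Ishikawa, Noor and Picard-Mann iterations. It is natural to ask whether the two added devices, tuned as well as possible, can by themselves improve the order $1/\sqrt n$.

A better order is available by other means. Halpern's iteration, which retains an anchor point, has residual $O(1/n)$ [6], and this is optimal among deterministic methods [7].

Plane rotations show that $1/\sqrt n$ cannot be improved for (KM) with parameters in $(0,1)$; see [8, Theorem 4.1]. Linear examples also settle the case of time-invariant methods for saddle point problems [9]. Unbounded, time-varying parameters behave differently. They accelerate gradient descent on all smooth convex functions [10]. Wu, Zheng, Cai and Luo [11] recently showed that they bring the extragradient method, a two-stage scheme, close to the rate $1/n$ on biaffine games.

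In this work we prove that no such gain is possible for (1.1). The order $1/\sqrt n$ is optimal for every fixed number of stages and all preset nonnegative stepsizes and positive preconditioners (Theorem 3.1). We assume no upper bound, lower bound or regularity for the coefficients, and we lose no logarithmic factor. The hard operators are cocoercive, so the bound also holds for the larger class of monotone Lipschitz operators. Section 4 shows that affine examples cannot prove it.

The proof starts from the duality used in performance estimation [12, 13]. Chaining the effects of several long steps appears in the lower bound of Ma and Chen for gradient descent [14], and averaging logarithms over rotations appears in [11]. To our knowledge, the use of potentials and effective resistances in the network of dual multipliers is new.

## 2. Preliminaries

This section collects the tools used below. A *preconditioner* is a bounded self-adjoint operator $M$ with $\langle Mx,x\rangle\ge\eta\|x\|^2$ for some $\eta>0$. We write $\langle x,y\rangle_M=\langle x,My\rangle$, and $\|\cdot\|_M$ for the associated norm.

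**Definition 2.1.** An operator $B$ is *$M$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2_{M^{-1}}$ for all $x,y$. For $M=I$ we simply say *cocoercive*. A bounded linear operator $D$, not necessarily self-adjoint, is *positive* if $\langle Dx,x\rangle\ge0$ for all $x$.

An operator $G$ is cocoercive exactly when $I-2G$ is nonexpansive. Kirszbraun's theorem therefore takes the following form.

**Lemma 2.1.** [15] *A cocoercive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a cocoercive extension to $\mathbb R^d$.*

The argument for the next lemma is due to Knill, Laflamme and Viola [16].

**Lemma 2.2.** *Let $D_1,\dots,D_p$ be positive operators on an infinite-dimensional $\mathcal H$, and let $d\ge1$. There is a linear isometry $U:\mathbb R^d\to\mathcal H$ such that each $U^*D_qU$ is a nonnegative multiple of the identity.*

*Proof.* Choose unit vectors $e_1,e_2,\dots$ with $e_j$ orthogonal to $e_i$, $D_qe_i$ and $D_q^*e_i$ for all $i<j$ and all $q$. Tverberg's theorem [17] states that any $(d-1)(p+1)+1$ points of $\mathbb R^p$ can be split into $d$ groups whose convex hulls have a common point. Apply it to the points $(\langle D_qe_i,e_i\rangle)_{q\le p}$. For each group, form $\sum\sqrt{\theta_i}\,e_i$, where the $\theta_i$ are the convex weights of the common point. Take these $d$ vectors as the columns of $U$. □

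We also need elementary potential theory on networks; see [18]. Let $V$ be a finite set and $*$ an additional point. Functions on $V$ are extended by $f(*)=0$. An *energy* is an inner product on $\mathbb R^V$ of the form

$$\mathcal E(f,g)=\sum_{\{i,j\}\subset V\cup\{*\}}\lambda_{ij}\,(f(i)-f(j))(g(i)-g(j)),\qquad\lambda_{ij}>0.$$

Write $\mathcal E(f)=\mathcal E(f,f)$ and $\varphi\cdot g=\sum_i\varphi(i)g(i)$, and let $\mathbf 1_i$ be the indicator of $i$. For $O\subset V$, let $\mathcal V(O)$ be the space of functions vanishing on $O$. For a probability vector $\varphi$ on $V\setminus O$, the *potential* $\Gamma_O\varphi\in\mathcal V(O)$ is defined by $\mathcal E(\Gamma_O\varphi,g)=\varphi\cdot g$ for all $g\in\mathcal V(O)$.

**Lemma 2.3.**

(i) *The function $u=\Gamma_O\varphi$ is nonnegative. There is $\varphi'\ge0$, supported on $O$ and of mass at most $1$, with $\mathcal E(u,g)=\varphi\cdot g-\varphi'\cdot g$ for all $g\in\mathbb R^V$.*

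(ii) *Let $\emptyset\ne J\subset V\setminus O$. The least-energy extension in $\mathcal V(O)$ of nonnegative values on $J$ is nonnegative. The extension $e$ of the constant $1$ satisfies $0\le e\le1$. Put $R(J,O)=1/\mathcal E(e)$. Then $R(J,O)\,e=\Gamma_O\varphi$ for a probability vector $\varphi$ on $J$, and $\mathcal E(g)\ge1/R(J,O)$ whenever $g\in\mathcal V(O)$ and $g\ge1$ on $J$.*

*Proof.* Taking absolute values, or truncating to an interval containing $0$, does not increase the energy. Since $u$ is the unique minimizer of $\mathcal E(u)-2\varphi\cdot u$ on $\mathcal V(O)$, it is nonnegative. For $o\in O$ put $\varphi'(o)=-\mathcal E(u,\mathbf 1_o)=\sum_i\lambda_{oi}u(i)\ge0$. The mass of $\varphi'$ is $1-\mathcal E(u,\mathbf 1)\le1$.

The inequalities in (ii) follow by truncation. Finally, $\mathcal E(e,\mathbf 1_i)$ vanishes outside $O\cup J$, is nonnegative on $J$ because $e$ is maximal there, and has sum $\mathcal E(e)$ over $J$. □

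We call $e$ the *equilibrium potential* of $(J,O)$ and $R(J,O)$ the *resistance*.

## 3. Main results

We consider the following class of methods.

---

**Algorithm 1** ($s$-stage preconditioned method)

**Initialization:** Fix $s,n\ge1$, bounded linear operators $D_{k,r,q}$ and $D_{k,r}$, and $x_0\in\mathcal H$.

**Iterative steps:** For $k=0,\dots,n-1$ compute

$$y_{k,r}=x_k-\sum_{q<r}D_{k,r,q}By_{k,q}\quad(r=1,\dots,s),\qquad x_{k+1}=x_k-\sum_{r=1}^sD_{k,r}By_{k,r}.$$

---

**Assumption 3.1.** All the coefficients $D_{k,r,q}$ and $D_{k,r}$ are positive. They may depend on $n$, $x_0$ and $M$, but they are chosen before the $M$-cocoercive operator $B$.

**Remark 3.1.** The coefficients need not commute. Nonnegative multiples of $M^{-1}$ give all explicit Runge-Kutta schemes with nonnegative, time-varying tableaux. These include every scheme built from convex combinations and $s$ evaluations per iteration of the nonexpansive map $I-2M^{-1}B$. They also include the extragradient method with arbitrary nonnegative stepsizes.

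**Theorem 3.1.** *For every $s\ge1$ there is $c_s>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, let $M$ be a preconditioner, and fix $n$, $x_0$ and coefficients satisfying Assumption 3.1. Then there is an $M$-cocoercive operator $B$ with a zero $x^*\ne x_0$ for which Algorithm 1 gives*

$$\|Bx_n\|_{M^{-1}}\ge\frac{c_s}{\sqrt n}\,\|x_0-x^*\|_M .$$

*If all coefficients are nonnegative multiples of $M^{-1}$, it is enough that $\dim\mathcal H\ge n\max\{s,2\}+2$.*

The main work is the scalar case. Rotations show that a faster method would need many long steps (Lemma 3.1). We then attach a network to the method and define a quantity, the *level*, which starts at $1/2$ or more and never exceeds $sn+1$. A long step multiplies the level by a large factor, provided the functions considered vanish on all but the most recent steps (Lemma 3.4). That condition can be restored at a controlled cost (Lemmas 3.5 and 3.6). Hence long steps are rare (Proposition 3.1).

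### 3.1. The scalar case and its network

We may assume $s\ge2$. Until the proof of Theorem 3.1, let $M=I$ and $\mathcal H=\mathbb R^{sn+2}$, and let the coefficients be nonnegative numbers. Step $k$ is then given by a strictly lower triangular matrix $a_k=(a_{k,rq})$ and a vector $b_k=(b_{k,r})$.

Let $\rho$ be the supremum of $\|Bx_n\|/\|x_0\|$ over $x_0\ne0$ and cocoercive $B$ with $B0=0$. The letters $c,C$ denote positive constants depending only on $s$. Put

$$h_k=b_k^\top\mathbf 1,\qquad t_k=\sum_{l<k}h_l,\qquad L_k=\max_{2\le p\le s}\big(b_k^\top a_k^{p-1}\mathbf 1\big)^{1/p},$$

$$w_k=1+h_k^2+L_k^2,\qquad\mathcal S=n+\sum_{k<n}\min\{L_k^2,n\}.$$

**Lemma 3.1.** *We have*
$$\log(\rho\sqrt{2n})\ge\frac14\sum_{k<n}\log\Big(1+\frac{w_k}n\Big)-C\,\frac{\mathcal S}n .$$

*Proof.* Let $\theta=n^{-1/2}$ and $\gamma=\mathrm i\omega/(1+\mathrm i\omega)$ with $\omega\in[\theta,2\theta]$. Multiplication by $\gamma$ on $\mathbb C=\mathbb R^2$ is cocoercive, and $|\gamma|\ge1/\sqrt{2n}$. Step $k$ multiplies the iterate by

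$$\pi_k(\gamma)=1-\gamma b_k^\top(I+\gamma a_k)^{-1}\mathbf 1=1-h_k\gamma+\sum_{p=2}^s(-\gamma)^p\,b_k^\top a_k^{p-1}\mathbf 1. \tag{3.1}$$

Thus $\rho\ge|\gamma|\prod_k|\pi_k(\gamma)|$. It suffices to show that the mean of $\log|\pi_k(\gamma)|$ over $\omega$ is at least

$$\tfrac14\log(1+w_k/n)-C\min\{1,(1+L_k^2)/n\}. \tag{3.2}$$

Suppose first that $(1+L_k^2)/n\le1/100$. The last sum in (3.1) has modulus at most $5L_k^2/n$, and $|1-h_k\gamma|^2=(1+(h_k-1)^2\omega^2)/(1+\omega^2)$. Hence
$$\log|\pi_k|\ge\tfrac12\log\big(1+(h_k-1)^2/n\big)-C(1+L_k^2)/n.$$
Since $1+w_k/n\le(1+(h_k-1)^2/n)^2(1+(3+L_k^2)/n)$, we obtain (3.2).

Otherwise, factor $\pi_k(\gamma)=\prod_{r=1}^s(1-\zeta_r\gamma)$. We have $|1-\zeta\gamma|\ge\big|1-\omega|1-\zeta|\big|/\sqrt5$, so the mean of $\log|1-\zeta\gamma|$ is at least $\log\max\{1,\theta|\zeta|\}-C$. Vieta's formulas give
$$\max\{1,\theta h_k,\theta L_k\}\le2^s\prod_r\max\{1,\theta|\zeta_r|\}.$$
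The mean of $\log|\pi_k|$ is therefore at least $\frac12\log(1+w_k/n)-C$, which again gives (3.2). □

Let $V$ be the set of *nodes* $(k,r)$ with $k<n$ and $1\le r\le s$, together with a node $(n,1)$ for $x_n$. We call $k$ the step and $r$ the stage of the node. Let $P_j$ be the set of nodes of steps $k<j$. The *weight* $b(J)$ of a set $J\subset P_n$ is the sum of $b_{k,r}$ over $J$. For $f\in\mathbb R^V$ define

$$S_k(f)=\sum_{(l,q)\in P_k}b_{l,q}f(l,q),\qquad(af)(k,r)=\sum_{q<r}a_{k,rq}f(k,q),$$

$$(Nf)(k,r)=S_k(f)+(af)(k,r).$$

The matrix $N$ is nonnegative and strictly lower triangular. Algorithm 1 reads $y_i=x_0-(Ng)_i$ with $g_i=By_i$.

**Lemma 3.2.** *If $\rho<1$, there is an energy $\mathcal E$ on $V$ such that*

$$Q(f):=\mathcal E(f,f+Nf)\ge f(n,1)^2+\tfrac14\,\mathcal E(f,\mathbf 1)^2\qquad(f\in\mathbb R^V). \tag{3.3}$$

*Proof.* Take vectors $x_0$ and $(g_i)_{i\in V}$ in $\mathbb R^{sn+2}$, not all zero. Put $y_i=x_0-(Ng)_i$ and $y_*=g_*=0$. The quantities
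$$\langle g_i-g_j,y_i-y_j\rangle-\|g_i-g_j\|^2\quad(i\ne j),\qquad\|g_{(n,1)}\|^2-\|x_0\|^2$$
are linear functions of the Gram matrix of these $sn+2$ vectors.

At least one of them is negative. Indeed, if those of the first kind are all nonnegative, Lemma 2.1 shows that the data come from a run of Algorithm 1 with $B0=0$. Then $x_0\ne0$, since otherwise every $g_i$ would vanish, and $\|g_{(n,1)}\|\le\rho\|x_0\|<\|x_0\|$.

By the minimax theorem, some convex combination of these functions is strictly negative on the compact convex set of positive semidefinite matrices of trace one. After a small perturbation, all its coefficients are positive. Normalize the last coefficient to $1$ and use the others as the $\lambda_{ij}$. Evaluating at scalar data $x_0=\xi$ and $g=f$ gives
$$\xi\,\mathcal E(f,\mathbf 1)-Q(f)+f(n,1)^2-\xi^2\le0.$$
Maximizing over $\xi$ proves (3.3). □

From here to the end of Section 3.3 we assume $\rho<1$ and fix this energy. For $O\subset P_k$ define the *level*

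$$\mu(O,k)=\min\big\{Q(\Gamma_O\varphi)^{1/2}:\ \varphi\text{ a probability vector on }V\setminus P_k\big\},$$

and write $\mu(j,k)=\mu(P_j,k)$. The level is nondecreasing in $k$. Moreover,

$$\mu(0,0)\ge\tfrac12,\qquad\mu(O,k)\le|V|=sn+1. \tag{3.4}$$

The first bound is immediate from (3.3). For the second, $Q$ is positive semidefinite and its trace relative to $\mathcal E$ is $\operatorname{tr}(I+N)=|V|$, so $Q\le|V|\mathcal E$. For $u=\Gamma_O\mathbf 1_{(n,1)}$ this gives $u(n,1)^2\le Q(u)\le|V|u(n,1)$, and hence $Q(u)\le|V|^2$.

Lemma 2.3(i) also gives

$$Q(u)\le\varphi\cdot(u+Nu)\qquad\text{for }u=\Gamma_O\varphi. \tag{3.5}$$

The next inequality is our basic tool. A maximum over the empty set is taken to be $0$.

**Lemma 3.3.** *Let $O\subset O'\subset P_j$ and $j\le k\le n$. Let $f=\Gamma_O\psi$ and $u=\Gamma_{O'}\varphi$, where $\psi$ and $\varphi$ are probability vectors on $V\setminus P_j$ and $V\setminus P_k$, respectively. Then*

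$$2\sqrt{Q(f)Q(u)}\ge S_k(f)-S_j(f)+\varphi\cdot(af)-\max_{O'}af-\max_Oau .$$

*Proof.* Since $Q\ge0$, the left side is at least $2\mathcal E(f,u)+\mathcal E(u,Nf)+\mathcal E(f,Nu)$. Here $\mathcal E(f,u)=\psi\cdot u\ge0$. Both $S_l(f)$ and $S_l(u)$ are nonnegative and nondecreasing in $l$. Lemma 2.3(i) therefore yields

$$\mathcal E(u,Nf)\ge S_k(f)+\varphi\cdot(af)-S_j(f)-\max_{O'}af,$$
$$\mathcal E(f,Nu)\ge S_j(u)-S_j(u)-\max_Oau .$$

Adding these bounds proves the lemma. □

### 3.2. The effect of one step

**Lemma 3.4.** *Let $j_0\le j\le k<n$ and $\tau\ge s+t_k-t_{j_0}$. Let $p$ attain the maximum in the definition of $L_k$. For $m\ge0$ put $O_m=P_{j_0}\cup\{(l,r)\in P_j:r\le m\}$.*

(i) *We have $\mu(O_{m+1},k+1)\ge\big(L_k/(2s\tau)\big)^p\,\mu(O_m,k)$.*

(ii) *If $j_0=j$, then $\mu(j,k+1)\ge\sqrt\tau\,\big(L_k/(3s\tau)\big)^p\,\mu(j,k)$.*

*Proof.* Write $O=O_m$ and $\mu=\mu(O,k)$. Put $g_r=\Gamma_O\mathbf 1_{(k,r)}$ and $\eta_r=\mathcal E(g_r)^{1/2}$, so that $g_r(k,r)=\eta_r^2$. The span $\mathcal U$ of $g_1,\dots,g_s$ consists of the least-energy extensions in $\mathcal V(O)$ of values prescribed on step $k$.

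Let $e_r\in\mathcal U$ extend the $r$th unit vector, and let $e=\sum_re_r$. Then $e_r\ge0$, $e\le1$, and $(e_r)$ is the basis dual to $(g_r)$. By Lemma 2.3(i), the trace of $Q$ on $\mathcal U$ is

$$\sum_r\mathcal E(g_r,e_r+Ne_r)\le s+S_k(e)\le\tau. \tag{3.6}$$

Hence $Q\le\tau\mathcal E$ on $\mathcal U$. In particular, $\eta_r\ge\mu/\sqrt\tau$.

If $f\in\mathcal V(O_m)$, then $af=0$ on $O_{m+1}$. The two maxima in Lemma 3.3 therefore vanish in both of the following applications.

First take $O'=O$, $f=g_q$ and $u=g_r$. This gives $a_{k,rq}\eta_q\le2\tau\eta_r$, so $a_k\eta\le2s\tau\eta$ componentwise.

Next take $O'=O_{m+1}$, $f=g_r$, and $k+1$ in place of $k$. This gives $2\sqrt\tau\,\mu(O_{m+1},k+1)\ge b_{k,r}\eta_r$ for each $r$. Consequently, for every $q\ge0$,

$$\mu(O_{m+1},k+1)\ge\frac{b_k^\top\eta}{2s\sqrt\tau}\ge\frac{b_k^\top a_k^q\eta}{2s\sqrt\tau\,(2s\tau)^q}. \tag{3.7}$$

Taking $q=p-1$ and using $\eta_r\ge\mu/\sqrt\tau$ proves (i).

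For (ii) we have $O=P_j$. The space $\mathcal V(O)$ is now invariant under $N$, so the first inequality in (3.6) is an equality. By Lemma 2.3(ii), $e=\mathcal E(e)\Gamma_O\varphi$ for a probability vector $\varphi$ on step $k$. Thus $\mu^2\mathcal E(e)^2\le Q(e)\le\tau\mathcal E(e)$, and so $\mathcal E(e)\le\tau/\mu^2$.

Let $v\in\mathcal U$ extend the vector $a_k\mathbf 1$. Put $\beta=\varphi\cdot v\ge0$ and $u=v-\beta e$, so that $\mathcal E(u,e)=0$. On step $k$, the function $e+Ne$ agrees with $(1+S_k(e))e+v$. It follows that

$$Q(e)=(1+S_k(e)+\beta)\,\mathcal E(e),\qquad\mathcal E(u,e+Ne)=\mathcal E(u).$$

The trace of $Q$ on the orthogonal complement of $e$ in $\mathcal U$ is therefore $s-1-\beta$. Hence $\beta\le s$ and $Q(u)\le s\mathcal E(u)$.

Since $v\ge0$, we have $u\ge-s$ everywhere. Also $u=0$ on $P_j$ and $\varphi\cdot u=0$. Therefore

$$\mathcal E(e,u+Nu)=\mathcal E(e)\big(S_k(u)+\varphi\cdot(au)\big)\ge-s(t_k-t_j+\beta)\mathcal E(e)\ge-s\tau\mathcal E(e).$$

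The Cauchy-Schwarz inequality for $Q$ now gives
$$\mathcal E(u)-s\tau\mathcal E(e)\le2\sqrt{s\tau\,\mathcal E(u)\mathcal E(e)},$$
whence $\mathcal E(u)\le6s\tau\mathcal E(e)$. It follows that $\mathcal E(v)=\mathcal E(u)+\beta^2\mathcal E(e)\le7s\tau^2/\mu^2$.

Finally, $(a_k\mathbf 1)_r=\mathcal E(v,g_r)\le\mathcal E(v)^{1/2}\eta_r$, so $\eta\ge\mu\,a_k\mathbf 1/(3\sqrt s\,\tau)$. Substituting this into (3.7) with $q=p-2$ proves (ii). □

### 3.3. Long steps are rare

Let $K\ge4(s+1)$ be a large constant depending only on $s$. It is fixed in the proof of Lemma 3.6. For a threshold $L\ge2$ put

$$\varepsilon=\frac1{8s},\qquad\ell=L^{1+\varepsilon},\qquad\sigma=K\ell,\qquad\Lambda=K^2\ell .$$

We use the following terms.

- Step $k$ is *long* if $L_k\ge L$.
- For an integer $m$, let $k(m)$ be the least $k\le n$ with $t_k\ge m\Lambda$, or $n$ if there is none. *Cell $m$* consists of the steps $k(m)\le k<k(m+1)$.
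- A node $(k,r)$ with $k<n$ is *near* if $(a_k^p\mathbf 1)_r\le\ell^p$ for all $p\ge1$. Let $J_m$ be the set of near nodes of cell $m$.
- $W[m,m')$ is the sum of $w_k$ over the steps for which $[t_k,t_{k+1}]$ meets $[m\Lambda,m'\Lambda)$. The range $[m,m')$ is *calm* if $m'\Lambda\le t_n$ and $W[m,m')\le\ell^2$.

The steps of a calm range satisfy $h_k,L_k\le\ell$. Their nodes that are not near have total weight at most
$$\sum_k\sum_{p=1}^{s-1}\frac{L_k^{p+1}}{\ell^p}\le s\ell .$$
Hence $b(J_q)\ge\Lambda-(s+1)\ell\ge3\Lambda/4$ for each cell $q\ge0$ in a calm range.

Suppose that $j\le k$, and that $J$ consists of near nodes of steps $l\ge k$ with $1+\ell+t_l-t_j\le\tau$. Applying (3.5) to the potential in Lemma 2.3(ii) gives

$$R(J,P_j)\ge\mu(j,k)^2/\tau. \tag{3.8}$$

The next lemma goes the other way. It turns a resistance bound into a level bound in which the functions vanish on the entire past.

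**Lemma 3.5.** *Let $m\ge0$ and let $[m,m+s+1)$ be calm. Let $O\subset P_{k(m)}$ be the union of some $P_j$ and a set of near nodes. If $\tau\ge b(P_{k(m)}\setminus O)+(s+2)\Lambda$, then*

$$\mu\big(k(m),k(m+s+1)\big)\ge c\,(\Lambda/\tau)^{s+1}\sqrt{\Lambda R(J_m,O)}.$$

*Proof.* Put $O_0=O$. For $1\le r\le s$, let $O_r$ consist of $O$ and all nodes of $P_{k(m)}$ that are near or have stage at most $r$. Then $O_s=P_{k(m)}$.

Let $R_r=R(J_{m+r},O_r)$, and let $f_r$ be $R_r$ times the corresponding equilibrium potential. Thus $0\le f_r\le R_r$, with $f_r=R_r$ on $J_{m+r}$. By (3.5), $Q(f_r)\le\tau R_r$.

On near nodes $af_r\le\ell R_r$. On $P_j$, and on nodes of $P_{k(m)}$ of stage at most $r+1$, we have $af_r=0$. For $r<s$, apply Lemma 3.3 to $f_r$ and $f_{r+1}$, with the steps $k(m)$ and $k(m+r+1)$. It gives

$$2\tau\sqrt{R_rR_{r+1}}\ge\tfrac34\Lambda R_r-\ell R_r-\ell R_{r+1}\ge\tfrac12\Lambda R_r-\ell R_{r+1}.$$

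If $R_{r+1}\le R_r$, then $\ell R_{r+1}\le\tau\sqrt{R_rR_{r+1}}$. So in every case $R_{r+1}\ge(\Lambda/(6\tau))^2R_r$.

A final application of Lemma 3.3, with $f=f_s$ and $O=O'=O_s$, gives
$$2\sqrt{\tau R_s}\;\mu\big(k(m),k(m+s+1)\big)\ge\tfrac34\Lambda R_s.$$
Combining these bounds proves the lemma. □

Inequality (3.8) and Lemma 3.5 carry the level forward with a loss that is polynomial in the elapsed time. Across a calm range, the loss is only a constant.

**Lemma 3.6.** *Let $m\ge0$ and $m'\ge m+s+4$, and let $[m-s-1,m')$ be calm. If $k(m-s-1)\le j\le k(m+1)$, then*

$$\mu\big(k(m'-s-1),k(m')\big)\ge c\,\mu\big(j,k(m+1)\big).$$

*Proof.* Write $\mu=\mu(j,k(m+1))$ and $m''=m'-s-1$. Let $f$ be the equilibrium potential of $(J_{m+1}\cup J_{m+2}\cup J_{m+3},P_j)$. By (3.8), $\mathcal E(f)\le C\Lambda/\mu^2$. We construct a smoothed copy $F$ of $f$, delayed by the time $2\Delta=(m''-m-2)\Lambda\ge\Lambda$. Until $K$ is fixed, all constants in this proof are independent of $K$.

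*Step 1: construction of $F$.* The matrix $Z=N(N+2I)^{-1}$ is strictly lower triangular. It is a contraction for $\mathcal E$, because $\mathcal E(Ng+2g)-\mathcal E(Ng)=4Q(g)\ge0$.

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. If $\Psi$ is holomorphic and $|\Psi|\le\eta$ on the disc $|\theta|\le2/\sigma$, then Cauchy's estimates and two integrations by parts give

$$\Big|\int_{\mathbb R}\chi(\sigma\theta)\Psi(\theta)e^{-\mathrm i\theta x}\,d\theta\Big|\le\frac{C\eta}{\sigma(1+|x|/\sigma)^2}. \tag{3.9}$$

Let $\kappa(x)=\frac1{2\pi}\int\chi(\sigma\theta)e^{-\mathrm i\theta x}d\theta$. This function is real and has integral $1$. Define

$$F=\sum_{p\ge0}\kappa(\Delta-p)Z^pf=\frac1{2\pi}\int\chi(\sigma\theta)e^{-\mathrm i\theta\Delta}(I-e^{\mathrm i\theta}Z)^{-1}f\,d\theta .$$

Then $F=0$ on $P_j$. By (3.9), $\sum_p|\kappa(\Delta-p)|\le C$, so $\mathcal E(F)\le C\mathcal E(f)$.

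*Step 2: the values of $F$.* Put $z=e^{\mathrm i\theta}$ and $\gamma=(1-z)/2$, and write $(I-zZ)^{-1}f=f+X$. Then $X=N(zf/2-\gamma X)$. Let $X_k=X(k,1)$, and let $f_k$ be the vector of values of $f$ on step $k$. Solving within one step gives $X_j=0$ and

$$X_{k+1}=\pi_k(\gamma)X_k+\tfrac z2\,b_k^\top(I+\gamma a_k)^{-1}f_k,$$
$$X(k,\cdot)=(I+\gamma a_k)^{-1}\big(X_k\mathbf 1+\tfrac z2a_kf_k\big).$$

Let $j\le k<k(m')$, and let $\theta$ be complex with $|\theta|\le2/\sigma$. Then $\ell|\gamma|\le2/K$. Using $0\le f\le1$ and (3.1), we get

$$\pi_k(\gamma)=\exp\big(\mathrm i\theta h_k/2+O(w_k/\sigma^2)\big),\qquad b_k^\top(I+\gamma a_k)^{-1}f_k=b_k^\top f_k+O(L_k^2/\sigma).$$

At a near node we also have
$$\big((I+\gamma a_k)^{-1}\mathbf 1\big)_r=1+O(1/K),\qquad\big((I+\gamma a_k)^{-1}a_kf_k\big)_r=O(\ell).$$

Define $\bar f(t)=b_l^\top f_l/h_l\in[0,1]$ for $t_l\le t<t_{l+1}$. We solve the recursion, using $\sum w_l\le\ell^2$ and $h_l\le\ell$. At every near node $(k,r)$ with $j\le k<k(m')$, this gives

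$$(f+X)(k,r)=\frac12\int_{t_j}^{t_k}\bar f(t)\,e^{\mathrm i\theta(t_k-t)/2}\big(1+\Psi_t(\theta)\big)\,dt+\Phi(\theta).$$

Here $\Psi_t$ is holomorphic and $O(1/K)$ on the disc, and $\Phi(\theta)=O(\ell)$ for real $\theta$. By (3.9),

$$F(k,r)=\frac12\int_{t_j}^{t_k}\bar f(t)\,\kappa\Big(\frac{t-(t_k-2\Delta)}2\Big)dt+O(1/K). \tag{3.10}$$

*Step 3: conclusion.* The kernel in (3.10) is centred at $t_k-2\Delta$ and is bounded by $C/\sigma$. Outside distance $\Lambda/2$ of its centre, its absolute integral is $O(1/K)$.

If $(k,r)\in J_{m''}$, the centre lies in $[(m+2)\Lambda,(m+3)\Lambda)$. The interval of radius $\Lambda/2$ around it lies in $[t_j,t_k]$ and is covered by steps of cells $m+1$, $m+2$ and $m+3$. The integral of $1-\bar f$ over this interval is at most $s\ell$. Hence $F(k,r)=1+O(1/K)$.

If $(k,r)$ is near and $j\le k<k(m''-s-4)$, the centre is at most $t_j-\Lambda$. Hence $F(k,r)=O(1/K)$.

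Now fix $K$ so that both errors are at most $1/4$. Let $O$ consist of $P_j$ and the near nodes of $P_{k(m''-s-4)}$. The function $2\max\{F-\frac14,0\}$ vanishes on $O$ and is at least $1$ on $J_{m''}$. Thus $R(J_{m''},O)\ge c\mu^2/\Lambda$. Since $b(P_{k(m'')}\setminus O)\le(s+5)\Lambda$, Lemma 3.5 with $\tau=(2s+7)\Lambda$ completes the proof. □

**Proposition 3.1.** *Assume $\rho<1$, and let $n_L$ be the number of steps with $L_k\ge L$. There is $L_0\ge2$, depending only on $s$, such that for $L_0\le L\le\sqrt n$,*

$$n_L\log L\le C\log(2n)+C\sum_{k<n}\log\Big(1+\frac{w_k}{L^{2+\varepsilon}}\Big).$$

*Proof.* Choose a residue class modulo $s+4$ whose cells contain at least $n_L/(s+4)$ long steps. Let $m_1<m_2<\cdots$ be the cells of this class that contain long steps, and let $\nu_i\ge1$ be the number of long steps in cell $m_i$.

Put $m_0=0$ and $W_i=W[m_{i-1}-s-1,m_i)$. Since $h_k\le w_k$, we have $(m_i-m_{i-1})\Lambda\le W_i$. Call $i\ge1$ *good* if $i\ge2$ and $W_i\le\ell^2$, and *bad* otherwise. The range belonging to a good index is calm.

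Discard the bad indices with $\nu_i<s$. For each remaining index, put $j_i=k(m_i-s-1)$ if $i$ is good and $j_i=k(m_i)$ if $i$ is bad. Let $\mu_i=\mu(j_i,k(m_i+1))$. Also retain the index $0$, with $j_0=0$ and $\mu_0=\mu(0,0)$.

Lemma 3.4(ii) with $\tau=(s+3)\Lambda$ shows that each long step $k$ of a retained cell $m_i$ satisfies

$$\mu(j_i,k+1)\ge cL^{1/2-s\varepsilon}\mu(j_i,k)\ge L^{1/3}\mu(j_i,k), \tag{3.11}$$

provided $L_0$ is large. Let $i'$ be the retained index preceding $i$, and put $\tau_i=(m_i-m_{i'}+2s+4)\Lambda$. There are three cases.

*Case 1: $i$ is good and $i'=i-1$.* Lemma 3.6 and (3.11) give $\mu_i\ge cL^{\nu_i/3}\mu_{i'}\ge L^{\nu_i/4}\mu_{i'}$ for large $L_0$.

*Case 2: $i$ is good and $i'<i-1$.* Apply (3.8) to $J_{m_i-s-1}$, and then Lemma 3.5 with $O=P_{j_{i'}}$ and $\tau=\tau_i$. This gives $\mu(j_i,k(m_i))\ge c\tau_i^{-s-2}\mu_{i'}$. Then apply (3.11) to the long steps of the cell.

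*Case 3: $i$ is bad.* Apply Lemma 3.4(i), with $(j_{i'},j_i,\tau_i)$ in place of $(j_0,j,\tau)$, to the first $s$ long steps of the cell, taking $m=0,\dots,s-1$ in turn. This replaces $P_{j_{i'}}$ by $P_{j_i}$ and loses a factor of at most $(2s\tau_i)^{s^2}$. Then apply (3.11) to the other long steps.

Since $\tau_i\ge L$, Cases 2 and 3 both give $\mu_i\ge\tau_i^{-C}L^{\nu_i/4}\mu_{i'}$. In these cases $(i',i]$ contains a bad index, and only $i$ can be good. Hence
$$\log\tau_i\le C\sum_{q\in(i',i],\ q\text{ bad}}\log(L+W_q).$$

Multiply the inequalities for the $\mu_i$ and use (3.4). Each discarded index is bad and has $\nu_q<s$, so we obtain

$$n_L\log L\le C\log(2n)+C\sum_{q\text{ bad}}\log(L+W_q).$$

For bad $q\ge2$ we have $W_q>L^{2+2\varepsilon}$, and hence $\log(L+W_q)\le C\log(1+W_q/L^{2+\varepsilon})$. For $q=1$ the same holds after adding $3\log L\le C\log(2n)$ to the right side.

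No step begins in the interior of $[t_k,t_{k+1}]$, and the cells $m_1,m_2,\dots$ are nonempty. So this interval contains at most two of the points $m_q\Lambda$ with $q\ge1$, and each step is counted in boundedly many $W_q$. The subadditivity of $x\mapsto\log(1+x)$ finishes the proof. □

### 3.4. Proof of the theorem

*Proof of Theorem 3.1.* We first show that $\rho\ge c/\sqrt n$ in the scalar case. We may assume $\rho<1/\sqrt{2n}$. Lemma 3.1 then gives $\sum_k\log(1+w_k/n)\le C\mathcal S/n$. Since $\log(1+w/x)\le\max\{1,n/x\}\log(1+w/n)$, Proposition 3.1 yields

$$n_L\le\frac C{\log L}\Big(\log(2n)+\frac{\mathcal S}n+\frac{\mathcal S}{L^{2+\varepsilon}}\Big)\qquad(L_0\le L\le\sqrt n).$$

Let $L_1\ge L_0$, and use $n_L\le n$ for $L<L_1$. Splitting the integral at $n^{1/4}$ shows that $\int_{L_1}^{\sqrt n}L\log(2n)/\log L\,dL\le Cn$ when $L_1\le\sqrt n$. Therefore

$$\mathcal S=n+\int_0^{\sqrt n}2L\,n_L\,dL\le(C+L_1^2)\,n+\frac{C\,\mathcal S}{\log L_1}.$$

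Choose $L_1$, depending only on $s$, so that the last term is at most $\mathcal S/2$. Then $\mathcal S\le Cn$, and Lemma 3.1 gives $\rho\ge c/\sqrt n$.

After decreasing $c$, we conclude that every scalar scheme has a cocoercive operator $G$ on $\mathbb R^{sn+2}$, with $G0=0$, and a starting point $\xi_0\ne0$, for which its iterates satisfy $\|G\xi_n\|\ge c\|\xi_0\|/\sqrt n$.

Now consider the general case. In the $M$-inner product, $M^{-1}B$ is cocoercive exactly when $B$ is $M$-cocoercive, and $DM$ is positive whenever $D$ is positive in the original inner product. Also $DB=(DM)(M^{-1}B)$ and $\|M^{-1}Bx\|_M=\|Bx\|_{M^{-1}}$. We may therefore assume $M=I$.

Lemma 2.2 gives an isometry $U:\mathbb R^{sn+2}\to\mathcal H$ that compresses every coefficient to a nonnegative scalar. If the coefficients are already scalar, any isometry will do. Take $G$ and $\xi_0$ for the resulting scalar scheme, and define

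$$Bx=UG\big(\xi_0+U^*(x-x_0)\big),\qquad x^*=x_0-U\xi_0 .$$

Then $B$ is cocoercive and $Bx^*=0$. The map $x\mapsto\xi_0+U^*(x-x_0)$ sends the run of Algorithm 1 to the run of the scalar scheme. Hence $\|Bx_n\|=\|G\xi_n\|$ and $\|x_0-x^*\|=\|\xi_0\|$. □

We now return to problem (1.1).

**Corollary 3.1.** *Let $\mathcal H$ be infinite-dimensional and let $M$ be a preconditioner. Suppose that a method obtains $x_{k+1}$ from $x_k$ by convex combinations and at most $s$ applications of maps*

$$(1-\beta)I+\beta\,(I+\lambda\widetilde M^{-1}A)^{-1}(I-\lambda\widetilde M^{-1}B).$$

*Each application may have its own $\beta\ge0$, $\lambda>0$ and preconditioner $\widetilde M$, and all choices are made in advance. Then for every $n$ and $x_0$ there is a problem (1.1), with $M$-cocoercive $B$ and a solution $x^*\ne x_0$, such that*

$$\inf\{\|v\|_{M^{-1}}:v\in Ax_n+Bx_n\}\ge\frac{c_s}{\sqrt n}\|x_0-x^*\|_M .$$

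*In particular, this holds for (A23) with $\delta_k=1$, even if its stepsize and preconditioner follow arbitrary preset schedules.*

*Proof.* Take $A=0$. Each map becomes $I-\beta\lambda\widetilde M^{-1}B$. The method is then an instance of Algorithm 1 whose coefficients are nonnegative combinations of the operators $\widetilde M^{-1}$. □

## 4. Comparison of methods

Three exact bounds show the scope of Theorem 3.1. Let $B$ be $M$-cocoercive with $Bx^*=0$, and put $G=M^{-1}B$ and $d_0=\|x_0-x^*\|_M$.

**The order is attained with one stage.** For $x_{k+1}=x_k-Gx_k$, cocoercivity gives
$$\|x_{k+1}-x^*\|_M^2\le\|x_k-x^*\|_M^2-\|Gx_k\|_M^2.$$
Since $I-G$ is nonexpansive, $\|Gx_k\|_M$ is nonincreasing. Hence $\|Gx_n\|_M\le d_0/\sqrt{n+1}$.

**Two stages accelerate every affine problem.** Consider

$$x_{k+1}=x_k-2G\Big(x_k-\frac{Gx_k}{2\sin^2\phi_k}\Big),\qquad\phi_k=\frac{\pi(k+1)}{2n+1},\quad0\le k<n .$$

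This scheme satisfies Assumption 3.1. Let $B$ be affine, translate so that $x^*=0$, and put $T=I-2G$. Step $k$ applies the operator
$$\frac{T^2-2\cos(2\phi_k)T+I}{2-2\cos(2\phi_k)}.$$
The product of these operators is $(I+T+\dots+T^{2n})/(2n+1)$, because the two polynomials have the same roots and the same value at $1$. Therefore

$$\|Gx_n\|_M=\frac{\|(I-T^{2n+1})x_0\|_M}{2(2n+1)}\le\frac{d_0}{2n+1}.$$

Thus Theorem 3.1 would be false if $B$ were required to be affine.

**One stored point accelerates every problem.** Halpern's iteration for $I-2G$ retains $x_0$. After $2n$ evaluations, it gives a point $x$ with $\|Gx\|_M\le d_0/(2n+1)$, for every $M$-cocoercive $B$ [6].

## 5. Conclusions

We determined the optimal worst-case order of preconditioned Krasnosel'skiĭ-Mann type methods with a fixed number of stages and preset positive coefficients. For the last iterate it is $1/\sqrt n$, although two stages give $1/n$ on affine problems. Within this class, inner evaluations, stepsizes and preconditioners can improve only the constant in the worst-case bound. In particular, any improvement in order for a scheme such as (A23) must use its Tikhonov factors.

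The hard operator depends on $n$ and is obtained nonconstructively, and we have not optimized $c_s$. The proof relies on the signs of the coefficients and on their being fixed in advance. We make no claim about negative, random or adaptively chosen coefficients.

## Use of AI tools declaration

This article was written by an AI system.
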